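# Learning Sparse Graph Recovery: Unrolled Networks Are Exactly as Accurate as Low-Degree Polynomials

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimating a sparse precision matrix is a basic task in high-dimensional statistics. The GLAD architecture learns an estimator by unrolling an iteration that alternates a function of the eigenvalues with a function of the entries. It has few parameters, and in experiments it transfers across dimensions. However, it has not been known how much accuracy this restrictive design gives up. We determine the power of multi-channel networks of this form when the sample size is proportional to the dimension. We treat every well-conditioned family of precision matrices that can be generated from Gaussian noise by smooth spectral and entrywise maps. This includes Erdős–Rényi graphs, geometric graphs and models with many hidden variables. For each family, the best limiting risk of the networks equals the best limiting risk of all bounded-degree polynomial estimators. The networks compute exactly the closed span of certain series–parallel polynomials, and the rest of any bounded-degree estimator is pure noise. One training graph suffices to approach the optimal risk, and the trained network does so in all large dimensions.

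## 1 Introduction

The zeros of a Gaussian precision matrix encode a conditional independence graph. The usual estimator is the graphical lasso (Friedman et al., 2008), whose penalty is fixed in advance. When many problems come from one family, it is natural to learn the estimator instead.

Shrivastava et al. (2019) proposed GLAD for this purpose. Each layer takes a matrix square root and then applies a learned threshold to each entry. They preferred this design to fully connected and convolutional networks (Belilovsky et al., 2017), which need far more parameters. They also observed that it learns from a few graphs and works in dimensions not seen in training.

These observations raise a basic question. A general estimator may combine the $d^2$ entries of the sample covariance in any way, whereas an unrolled network has two nonlinear operations and a size independent of $d$. What does it lose? An answer should hold for many families at once, since learning is most useful when the right algorithm for a family is unknown.

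We show the following for every family that such a network can generate from noise.

- **Accuracy.** The networks attain the same optimal risk as bounded-degree polynomials with arbitrary coefficients.
- **Expressive power.** They compute exactly the closed span of the symmetrized series–parallel polynomials.
- **Training.** One labelled graph suffices, and the training and test dimensions need not be related.

The proof never solves the estimation problem. It converts polynomials of the data into polynomials of pure Gaussian noise, by changes of variables that preserve the computable matrices and their orthogonal complement.

**Related works.** The closest result is due to Montanari and Wein (2022), who proved that approximate message passing matches bounded-degree polynomials in rank-one matrix estimation. There the unknown is a vector, the noise entries are independent, and the relevant graphs are trees. Here the unknown has full rank, and both signal and noise may have dependent entries. Schramm and Wein (2022) developed the low-degree benchmark for estimation. Semerjian (2024) applied low-degree polynomials to rotationally invariant matrix denoising and conjectured an extension beyond rotational invariance.

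Karan et al. (2024) proved that unrolled networks learn Bayes message passing for compressed sensing with product priors. For precision matrices, the guarantees of Shrivastava et al. (2019) and Tian et al. (2026) concern iterations for a penalized objective. Yao et al. (2026) and Tahmasebi and Weber (2026) study universality and transfer across sizes, with graphs normalized as in dense graph limits. Our matrices have trivial limits in that sense.

Our tools have several sources. Diagram expansions follow Janson (1997), Ahn et al. (2016), Male (2020), Jones and Pesenti (2024) and Gorini et al. (2026). Cheng and Singer (2013) showed that entrywise maps create a semicircular component. Links between bounded treewidth and the expressive power of graph algorithms appear in Dvořák (2010) and Puny et al. (2023). Our main lemma combines Appell polynomials (Avram and Taqqu, 1987), Gaussian rotation (Pisier, 1986) and the dilation of Halmos (1950). Its norm bound is in the spirit of Adamczak and Wolff (2015).

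## 2 Sparse Graph Recovery Problem and Low-Degree Benchmark

A random $d\times d$ precision matrix $\Theta^*$ is drawn, and $\Sigma^*=(\Theta^*)^{-1}$. We observe $\widehat\Sigma=m^{-1}\sum_{\mu\le m}x_\mu x_\mu^\top$, where the $x_\mu$ are independent $N(0,\Sigma^*)$ samples. The target $F$ is $\Theta^*$ or a related matrix, such as its scaled adjacency matrix.

We consider a fixed edge density and a bounded spectrum, so off-diagonal entries have order $d^{-1/2}$. We call $\sqrt d\,A_{ij}$, for $i\ne j$, the *scaled entries* of $A$. Put
$$\tau=d^{-1}\operatorname{tr},\qquad \langle A,B\rangle=\mathbb E\,\tau(AB^\top),\qquad \|A\|^2=\langle A,A\rangle .$$
All random matrices are sequences indexed by $d$. A sequence is *negligible* if $\|A\|\to0$. Closures are taken in the seminorm $\limsup_d\|\cdot\|$.

The benchmark is
$$\mathrm{MMSE}_D(d)=\inf_{\deg P\le D}\|P(\widehat\Sigma)-F\|^2 .$$
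Each entry of $P$ is an arbitrary polynomial in all entries of $\widehat\Sigma$. The coefficients may depend on $d$ and on the family, and may have any size. In particular, the benchmark covers every bounded-depth network with a fixed polynomial activation, whatever its width or wiring.

## 3 Data-Driven Algorithms for Graph Recovery

### 3.1 Spectral–entrywise networks

A *network* is a finite program, independent of $d$, that acts on symmetric matrices. Each step creates a new matrix from earlier ones in one of three ways.

- A *linear step* forms a linear combination of earlier matrices and $I$.
- A *spectral step* forms $f(A)$, where $f$ is bounded and Lipschitz.
- An *entrywise step* forms the matrix with zero diagonal and off-diagonal entries
$$\varphi[A_1,\dots,A_r]_{ij}=d^{-1/2}\varphi\big(\sqrt d\,(A_1)_{ij},\dots,\sqrt d\,(A_r)_{ij}\big),$$
where $\varphi$ is Lipschitz.

Every step is Lipschitz in the Frobenius norm, uniformly in $d$.

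A GLAD cell has one step of each kind. Our class allows several channels, untied weights and a general entrywise map in place of a threshold. The freedom in $f$ is inessential. GLAD's square root, $\psi(x)=(x+\sqrt{x^2+4})/2$, satisfies $|\psi(cx)/c-x_+|\le1/c$. Linear combinations of its shifts and dilations therefore approximate every spectral step.

### 3.2 Families of precision matrices

A *generator* is a network whose inputs are independent GOE matrices, with off-diagonal variance $1/d$ and diagonal variance $2/d$. Its index set may consist of finitely many groups of sizes $d_1=d,d_2,\dots$, with $d_a/d\to\alpha_a\in(0,\infty)$. It has one more linear step, which keeps the blocks $(a,b)$ and $(b,a)$ of a matrix and erases the rest.

The following families arise as first diagonal blocks of generators. A last spectral step confines the spectrum, and changes nothing with high probability.

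- **Erdős–Rényi graphs.** Take $bI+\varphi[Z]$, where $\varphi$ is the increasing map from $N(0,1)$ to $(1-p)\delta_0+p\,\mathcal U(-1,1)$. This is the main synthetic ensemble of Shrivastava et al. (2019), rescaled and with a deterministic diagonal shift.
- **Geometric graphs.** Apply an odd function vanishing near zero to the Gram matrix of Gaussian points whose dimension is proportional to $d$, and add $bI$.
- **Hidden variables.** Marginalize a constant fraction of the nodes in either model.
- **Diffusion and factor models.** Take $\Sigma^*=e^{-W}$ for either weighted graph $W$, or $\Sigma^*=I+BB^\top$ with proportionally many sparse random factors.

### 3.3 Training algorithm

Let $\mathcal C_K$ be the class of networks with at most $K$ steps in which all coefficients, Lipschitz constants, $\sup|f|$ and $|\varphi(0)|$ are at most $K$ in absolute value. Given one training pair $(\widehat\Sigma_0,F_0)$ of dimension $d_0$, choose a measurable minimizer
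$$\widehat\Phi\in\arg\min_{\Phi\in\mathcal C_K}\|\Phi(\widehat\Sigma_0)-F_0\|_F^2. \tag{1}$$

### 3.4 Series–parallel polynomials

Consider formal sums of multigraphs with two ordered terminals. Start from a single edge and close under two operations:

- parallel composition, $\Gamma_1\parallel\Gamma_2$;
- symmetrized series composition, $\Gamma_1\cdots\Gamma_r+\Gamma_r\cdots\Gamma_1$.

Let $\mathcal S_k$ be the finite set of results with $k$ edges. Let $\mathcal S_0$ consist of two terminals with no edge.

For a multigraph $\Gamma$ with $k$ edges and $u$ internal vertices, define a matrix with zero diagonal by
$$h_\Gamma(S)_{ij}=d^{-(u+1)/2}\sum_{\phi}\ \prod_{\{x,y\}\in E(\Gamma)}\sqrt d\,S_{\phi(x)\phi(y)} .$$
The sum is over injective maps $\phi$ into $[d]$ that send the terminals to $i,j$. We extend this linearly in $\Gamma$.

The *Appell polynomial* $\mathcal A_\Gamma$ is the unique polynomial with leading homogeneous part $h_\Gamma$ whose derivatives of orders $0,\dots,k-1$ have mean zero at $\widehat\Sigma$.

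## 4 Theoretical Analysis

**Assumption 1.** $\Theta^*$ is the first diagonal block of the output of a generator with $C^1$ activations. Entrywise steps applied directly to the inputs need only be Lipschitz. The target $F$ lies in the closure of the first blocks of generators with the same inputs.

**Assumption 2.** The spectrum of $\Theta^*$ lies in a fixed interval $[\theta_-,\theta_+]\subset(0,\infty)$, and $m/d\to\alpha\in(0,\infty)$.

There is no incoherence condition, and $m$ may be smaller than $d$. For Erdős–Rényi graphs, $F$ may be the adjacency matrix divided by $\sqrt d$. The risk is then the mean squared error of the predicted edge probabilities.

**Theorem 1 (accuracy and training).** *Under Assumptions 1 and 2:*

*(a) For every network $\Phi$, the loss $d^{-1}\|\Phi(\widehat\Sigma)-F\|_F^2$ converges in $L^1$ to a constant $\mathcal R(\Phi)$.*

*(b) For every $D$, the limit of $\mathrm{MMSE}_D(d)$ exists, and*
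$$\inf_\Phi\mathcal R(\Phi)=\lim_{D\to\infty}\ \lim_{d\to\infty}\mathrm{MMSE}_D(d)=:e_* .$$

*(c) For every $\varepsilon>0$ there is $K$ such that the network (1), tested on an independent problem of dimension $d$, satisfies*
$$\limsup_{\min(d_0,d)\to\infty}\ \|\widehat\Phi(\widehat\Sigma)-F\|^2\le e_*+\varepsilon .$$

Let $\mathcal N$ be the closure of the set of network outputs $\Phi(\widehat\Sigma)$.

**Theorem 2 (expressive power).** *Under Assumptions 1 and 2, $\mathcal N$ is the closed span of $I$ and the matrices $\mathcal A_\Gamma(\widehat\Sigma)$ with $\Gamma\in\bigcup_k\mathcal S_k$.*

*Moreover, let $P$ be a polynomial of degree at most $D$ whose values are symmetric with zero diagonal, and suppose $\|P(\widehat\Sigma)\|=O(1)$. Then*
$$P(\widehat\Sigma)=\sum_{k\le D}\sum_{\Gamma\in\mathcal S_k}c_\Gamma(d)\,\mathcal A_\Gamma(\widehat\Sigma)+N, \tag{2}$$
*where the coefficients are bounded and $N$ is asymptotically orthogonal to $F$ and to every element of $\mathcal N$.*

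The proofs are in the appendix. The theorems have the following implications.

- Against bounded-degree estimators, the inductive bias costs nothing. A network whose size does not depend on $d$ matches, to any fixed accuracy, competitors with on the order of $d^{2D+2}$ coefficients.
- The networks are not universal. The Appell polynomial of the five-edge Wheatstone bridge is not negligible, yet it is asymptotically orthogonal to every network. It is also asymptotically orthogonal to the target.
- Positive definiteness is free. For $F=\Theta^*$, clipping the output spectrum to $[\theta_-,\theta_+]$ is a spectral step and cannot increase the loss.

## 5 Conclusion & Future Work

Any well-conditioned family that a smooth spectral–entrywise network can generate, another such network can estimate as well as every bounded-degree polynomial. That network can be learned from one graph.

The result has limits. The degree is fixed before $d\to\infty$, as in Montanari and Wein (2022), and we do not claim that $e_*$ is always the Bayes risk. We analyze the minimizer (1) rather than gradient descent, and give no bound on $K$. Discrete edge weights and graphs of bounded vertex degree fall outside our assumptions. Each of these is a natural direction for further work.

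# Appendix

We write $\|A\|_p=(\mathbb E\,\tau((A^\top A)^{p/2}))^{1/p}$. A matrix is *bounded* if its operator norm is at most a deterministic constant. Derivatives with respect to symmetric matrices use the Euclidean norm $|A|^2=\frac d2\operatorname{tr}A^2$, for which a GOE matrix is a standard Gaussian vector. The projection onto group $a$ is $I_a$.

## A Derivation of the Diagram Calculus

Let $\xi_{ij}$ be the vector of scaled $(i,j)$ entries of the GOE inputs. The number of inputs is finite, and we add independent ones when needed.

A *diagram* is a simple graph with two distinct ordered terminals, in which every vertex lies on a simple path between the terminals. Each vertex is assigned a group. Each edge is labelled by a polynomial of $\xi$ with mean zero.

For a diagram with $u$ internal vertices and $i\ne j$, let $z_\Gamma(i,j)$ be $d^{-u/2}$ times the sum of the products of the labels. The sum is over injective, group-respecting maps that send the terminals to $i,j$. Put $M_\Gamma=z_\Gamma/\sqrt d$, with zero diagonal.

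A diagram is *prime* if no internal vertex separates its terminals. Every diagram is a unique series composition of primes, which we call a *word*. A *bridge* is a word with at least two factors. Its internal vertices induce a connected graph, and its terminals are not adjacent. Transposition exchanges the terminals.

Define $(\Gamma,\Gamma')$ as a sum over isomorphisms that preserve terminals and groups. Each contributes the product of the covariances of matched labels, times $\alpha_a$ for each internal vertex of group $a$. This is the limit of $\mathbb E\,z_\Gamma(i,j)z_{\Gamma'}(i,j)$. In Lemma 1, read $\alpha_a$ as $d_a/d$. Afterwards we pass to the limit, at negligible cost.

**Lemma 1.**

*(a) Let $\Gamma=\mathsf P_r\cdots\mathsf P_1$ and $\Gamma'=\mathsf Q_1\cdots\mathsf Q_s$ be composable words, and let $a_h$ be the group of the first terminal of $\mathsf Q_h$. Then*
$$M_\Gamma M_{\Gamma'}=\sum_{l=0}^{\min(r,s)}\Big(\prod_{h\le l}\alpha_{a_h}(\mathsf P_h^\top,\mathsf Q_h)\Big)M_{\mathsf P_r\cdots\mathsf P_{l+1}\mathsf Q_{l+1}\cdots\mathsf Q_s}+E .$$
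*The empty word stands for the appropriate $I_a$, and all moments of $\|E\|_F$ are $O(1)$.*

*(b) For bridges with the same terminal groups, in every $L^p$,*
$$z_{\mathsf B_0}\,z_{\mathsf B_1\parallel\cdots\parallel\mathsf B_r}=z_{\mathsf B_0\parallel\cdots\parallel\mathsf B_r}+\sum_{l=1}^r(\mathsf B_0,\mathsf B_l)\,z_{\parallel_{h\ne0,l}\mathsf B_h}+O(d^{-1/2}).$$
*An empty parallel composition has value $1$.*

*(c) A linear combination $X$ of diagram matrices and the $I_a$ has $\|X\|_p=O(1)$ for all $p$. There is a bounded $X'$ with $\|X-X'\|_p\to0$ for all $p$.*

*Proof.* Consider an injective sum over any simple graph with centered labels. Suppose it has $u$ non-isolated and $u_0$ isolated summation vertices. The sum is $O(d^{u/2+u_0})$ in every $L^p$. Indeed, in a nonzero term of an even moment, the index of each non-isolated vertex occurs in at least two copies.

(a) For $i\neq j$, expand $d^{-1/2}\sum_kz_\Gamma(i,k)z_{\Gamma'}(k,j)$ according to which other vertices of $\Gamma$ and $\Gamma'$ receive the same index. On a doubled edge, split the product of labels into its mean and a centered part. Delete the edge in the term with the mean.

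Call a coincidence *costly* if it involves an outer terminal or leaves a non-isolated vertex. Let $c$ count these. Let $\iota=1$ if the middle vertex $k$ becomes isolated, and $\iota=0$ otherwise. By the first paragraph, the term is $O(d^{(\iota-c)/2})$.

If $\iota=c=0$, the merged vertices are closed under adjacency in $\Gamma-k$. This graph is connected and contains an unmerged terminal. So nothing is merged, which gives the term $l=0$.

If $\iota=1$, let $U$ be the set of isolated summation vertices. Every vertex outside $U$ that was adjacent to $U$ is a costly coincidence, so $c\ge1$. When $c=1$, this single vertex is, in each diagram, the outer terminal or a vertex separating the terminals. Thus $U$ and this vertex form matched pieces $\mathsf P_l\cdots\mathsf P_1$ and $\mathsf Q_1\cdots\mathsf Q_l$. Summing over $U$ and over the isomorphisms gives term $l$, up to a factor $1+O(1/d)$.

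All other terms are $O(d^{-1/2})$, so $E_{ij}=O(1/d)$ in every $L^p$.

On the diagonal, a term of $(M_\Gamma M_{\Gamma'})_{ii}$ is $O(d^{(\iota-c-1)/2})$. Only $\iota=1$, $c=0$ survives, and this forces a complete matching. Hence $E_{ii}=O(d^{-1/2})$, and (a) follows.

(b) The same expansion gives terms of order $d^{-c/2}$. If $c=0$, the merged set is closed under adjacency in both interiors. It is therefore empty, or it matches all of $\mathsf B_0$ with one $\mathsf B_l$.

(c) We have $\|M_\Gamma\|_2=O(1)$, and $\|E\|_p=O(d^{-1/p})$ for $p\ge2$. Applying (a) to $M_\Gamma^\top M_\Gamma$ turns bounds on $\|\cdot\|_p$ for all diagrams into bounds on $\|\cdot\|_{2p}$. So all these norms are $O(1)$, and the errors in (a) remain negligible after multiplication.

By (a), $X$ is asymptotically a polynomial in the $I_a$ and finitely many prime matrices. Multiplying a word by one of these gives at most two words, with bounded coefficients. Nonempty words have trace zero. Hence $\limsup\|X\|_{2p}\le C$ with $C$ independent of $p$. Clipping the singular values of $X$ at $2C$ gives $X'$. ∎

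Part (b) is the recursion for Wick products. So the values of finitely many bridges at $(i,j)$ converge, with all moments, to a Gaussian vector independent of $\xi_{ij}$. Their parallel compositions are asymptotically their Wick products.

Entrywise steps act only on symmetric matrices. To record this, we define *admissible* formal sums recursively, with fixed terminal groups in each sum.

- An admissible prime is a linear combination of parallel compositions. Each consists of one edge and any number of admissible bridges, or of at least two admissible bridges.
- An admissible word is a linear combination of series compositions of admissible primes.
- An admissible bridge is an admissible word whose terms have at least two factors. It must equal its transpose if both terminals lie in the same group.

Let $\mathcal D_0$ be the span of the $I_a$ and the matrices of admissible words. By Lemma 1(a), it is an algebra up to negligible errors. Let $\mathcal D^\circ$ be its closure. Let $\mathcal D$ be the sum of $\mathcal D^\circ$ and the span of the *flat* matrices $\mathbf 1_a\mathbf 1_b^\top/\sqrt d$.

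**Lemma 2.**

*(a) For $A,B\in\mathcal D$, $\tau(AB^\top)$ converges in $L^1$ to a constant. The diagonal of $A$ is constant on each group, up to a negligible error. If $A$ is bounded or has mean zero, then $A\in\mathcal D^\circ$.*

*(b) Every step of a generator maps symmetric elements of $\mathcal D$ into $\mathcal D$.*

*(c) If $A\in\mathcal D$ is bounded and $B\in\mathcal D^\circ$, then $AB$ and $BA$ lie in $\mathcal D^\circ$.*

*(d) Take a step as in Assumption 1, with arguments in $\mathcal D$. Its derivative and the adjoint of its derivative map symmetric elements of $\mathcal D^\circ$ into $\mathcal D$.*

*Proof.* (a) The first two claims hold on $\mathcal D_0$ by Lemma 1. If $A$ is bounded and $B$ is flat, then $\tau(AB^\top)=O(d^{-1/2})$. So flat matrices are asymptotically orthogonal to $\mathcal D^\circ$ and to bounded matrices. They are also orthogonal to matrices of mean zero. The claims follow by approximation.

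(b) Linear steps are clear. Since steps are Lipschitz, we may assume that each argument is a symmetric element of $\mathcal D_0$ plus flat matrices.

Suppose $A-A'$ has bounded rank and $\|A\|,\|A'\|=O(1)$. Then $f(A)-f(A')$ is negligible for every bounded continuous $f$. This is clear for polynomials in resolvents, and extends by Stone–Weierstrass and tightness of the spectra. So a spectral step ignores flat matrices. By Lemma 1(c), we may then replace $f$ by a polynomial approximation on a compact interval.

For an entrywise step, work in one block. By Lemma 1(b), the scaled entries of the arguments are asymptotically polynomials in $\xi_{ij}$ and finitely many admissible bridges. This vector converges with all moments to a Gaussian one. So the output is an $L^2$ limit of polynomials in it. Expanded in Wick products, such a polynomial is a constant, plus an admissible bridge, plus an admissible prime.

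(c) Approximate $B$ by a bounded representative of an element of $\mathcal D_0$, using Lemma 1(c). Then approximate $A$ in the same way.

(d) The adjoint of a linear step is a linear step. For an entrywise step, both maps multiply entries by the bounded functions $\partial_l\varphi$ and delete the diagonal. Scaled entries of elements of $\mathcal D$, at a uniformly random position, are uniformly square integrable. So these products are limits of Lipschitz entrywise steps. This uses continuity of $\partial_l\varphi$, unless the arguments are inputs. Inputs have a fixed Gaussian entry law, and then measurability suffices.

For a spectral step, the derivative is self-adjoint. In an eigenbasis of $A$, it multiplies the entries of $B$ by the bounded continuous kernel $(f(x)-f(y))/(x-y)$. Interpolate this kernel on $[-R,R]^2$ using a partition of unity by piecewise linear functions $g_l$. This gives
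$$\sum_{l,l'}c_{ll'}\,g_l(A)Bg_{l'}(A)\in\mathcal D^\circ$$
with error at most $\varepsilon\|B\|+C\|\mathbf 1_{[-R,R]^c}(A)B\|$. For a bounded approximation $B'$ of $B$, the last norm is at most $\|B-B'\|+C_{B'}\|A\|/R$. The error can thus be made arbitrarily small. ∎

Let $\mathcal D^\perp$ consist of the sequences $U$ with $\|U\|=O(1)$ and $\langle U,A\rangle\to0$ for all $A\in\mathcal D$.

**Lemma 3.** *Each of the following preserves both $\mathcal D$ and $\mathcal D^\perp$:*

*(i) averaging over some of the inputs;*

*(ii) composition with a measure-preserving involution $\Psi$ of the inputs whose component matrices lie in $\mathcal D$;*

*(iii) integrating a measurable family $U_\theta$ over a bounded interval, if $\sup_{d,\theta}\|U_\theta\|<\infty$.*

*Proof.* Operations (i) and (ii) are self-adjoint contractions, so it suffices to show that they preserve $\mathcal D$. Averaging acts separately on each edge label, which proves (i).

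For (ii), we show that $M_\Gamma\circ\Psi\in\mathcal D$ for admissible $\Gamma$, by induction on the number of edges. Lemma 1 remains true after composition with $\Psi$, because $\Psi$ preserves the law. So a prime is asymptotically an entrywise polynomial in the components of $\Psi$ and in smaller bridges. All their entry moments are $O(1)$, and Lemma 2(b) applies after truncation. A longer word is a product of smaller ones, minus smaller words. Lemmas 1(c) and 2(c) apply to it.

For (iii), the case of $\mathcal D^\perp$ is dominated convergence. For $\mathcal D$, choose a countable family $(B_l)$ that is an orthonormal basis for the limiting inner product. Put $c_l(\theta)=\lim\langle U_\theta,B_l\rangle$. Then
$$\limsup_d\Big\|\int U_\theta\,d\theta-\sum_{l\le n}\Big(\int c_l\,d\theta\Big)B_l\Big\|\le\int\lim_d\Big\|U_\theta-\sum_{l\le n}c_l(\theta)B_l\Big\|\,d\theta .$$
The right side tends to $0$ as $n\to\infty$. ∎

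## B Analysis of Polynomial Estimators

Write $\widehat\Sigma=m^{-1}(\Sigma^*)^{1/2}GG^\top(\Sigma^*)^{1/2}$, where $G$ is a $d\times m$ standard Gaussian matrix. The next lemma shows that sampling noise controls the derivatives of a polynomial, however large its coefficients are.

**Lemma 4.** *For fixed $D$ and large $d$, every scalar polynomial $P$ of degree at most $D$ satisfies*
$$\mathbb E|\nabla^kP(\widehat\Sigma)|^2\le C\,\mathbb E P(\widehat\Sigma)^2,\qquad k\le D,$$
*where $C$ does not depend on $d$ or $P$.*

*Proof.* We first claim that $\mathbb E|G^\top b|^2\ge cm\,\mathbb E|b|^2$ for every $\mathbb R^d$-valued polynomial $b(G)$ of degree at most $n=2D$. Write $G^\top b=\mathsf Cb+\mathsf Ab$, where
$$(\mathsf Ab)_\mu=\sum_i\partial_{i\mu}b_i,\qquad(\mathsf Cb)_\mu=\sum_i(G_{i\mu}-\partial_{i\mu})b_i .$$
These operators lower and raise the Hermite degree by one. Since $\mathbb E|\nabla b|^2\le n\mathbb E|b|^2$, we have $\mathbb E|\mathsf Ab|^2\le dn\,\mathbb E|b|^2$. Integration by parts gives
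$$\mathbb E|\mathsf Cb|^2=m\,\mathbb E|b|^2+\sum_{\mu,i,l}\mathbb E\,\partial_{i\mu}b_l\,\partial_{l\mu}b_i\ge(m-n)\,\mathbb E|b|^2 .$$
So the Hermite components $b^{(j)}$ satisfy
$$\sqrt{m-n}\,\|b^{(j)}\|_{L^2}\le\|G^\top b\|_{L^2}+\sqrt{dn}\,\|b^{(j+2)}\|_{L^2}.$$
Downward induction on $j$ proves the claim.

Now condition on $\Sigma^*$. Define the symmetric matrix $B$ by $\mathrm dP=\operatorname{tr}(B\,\mathrm d\widehat\Sigma)$. Then
$$|\nabla P|^2=\tfrac2d\|B\|_F^2,\qquad \nabla_GP=\tfrac2m(\Sigma^*)^{1/2}B(\Sigma^*)^{1/2}G .$$
Apply the claim to the rows of $(\Sigma^*)^{1/2}B(\Sigma^*)^{1/2}$, and use $\mathbb E\|\nabla_GP\|_F^2\le n\mathbb EP^2$. By Assumption 2, this proves the case $k=1$. Applying it to partial derivatives gives the other cases. ∎

We next express the data through a generator. Add a group of size $m$, and take $G/\sqrt d$ as an off-diagonal block of a new input. A bounded smooth spectral function that equals $x^2$ on a large interval produces $GG^\top/d$, except on an event of probability $e^{-cd}$. For bounded $A$ and $B$, such squares also produce $L_A(B)=AB+BA$, and hence $2ABA=L_A^2(B)-L_{A^2}(B)$.

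We obtain a matrix $Y=Y(\omega)$, where $\omega$ denotes all the inputs. Up to the convergent factor $d/m$, it is the output of a generator with the regularity in Assumption 1. It is Lipschitz in $\omega$, uniformly in $d$, and equals $\widehat\Sigma$ except with probability $e^{-cd}$. By Lemma 2(b),
$$F\in\mathcal D,\qquad \mathcal N\subset\mathcal D .$$

The polynomials considered below have bounded degree and coefficients of size $d^{O(1)}$. For those with $\|P(\widehat\Sigma)\|=O(1)$, this follows from Lemma 4 and Taylor's formula at $\widehat\Sigma$. Exchanging $Y$ and $\widehat\Sigma$ therefore causes exponentially small errors, including in the definition of Appell polynomials. We do so freely.

Let $T=(T_{ij})_{i\ne j\le d}$ be an array of symmetric $k$-tensors on $d\times d$ symmetric matrices, with $T_{ij}=T_{ji}$. Put $\|T\|^2=d^{-1}\sum|T_{ij}|^2$. Let $\mathcal A_T$ be the unique matrix polynomial with zero diagonal such that
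$$\nabla^k\mathcal A_T=T,\qquad \mathbb E\nabla^j\mathcal A_T(Y)=0\quad(j<k).$$
Thus $\mathcal A_\Gamma$ corresponds to $T_\Gamma=\nabla^kh_\Gamma$. The following is the main lemma.

**Lemma 5.**

*(a) For $\Gamma\in\mathcal S_k$, $\mathcal A_\Gamma(Y)\in\mathcal D$. All its norms $\|\cdot\|_p$ and all moments of its scaled entries are $O(1)$.*

*(b) If $\|T\|=O(1)$ and $T$ is orthogonal to $T_\Gamma$ for all $\Gamma\in\mathcal S_k$, then $\mathcal A_T(Y)\in\mathcal D^\perp$.*

*Proof.* Let $Z_1,\dots,Z_k$ be new GOE inputs. Tensors act on their first blocks. Put
$$U_j=\nabla^j\mathcal A_T(Y(\omega))[Z_1,\dots,Z_j],$$
so that $U_0=\mathcal A_T(Y)$ and $U_k=T[Z_1,\dots,Z_k]$. We prove both assertions for $U_j$ by downward induction on $j$.

*(1) The case $j=k$.* Let $H_T(Z)$ be the element of the $k$-th Hermite chaos of $Z$ with $k$-th derivative $T$. For $T=T_\Gamma$, it is the admissible diagram matrix in which an edge of multiplicity $l$ carries the $l$-th monic Hermite polynomial. (For $k=0$ it is flat, up to its diagonal.) So it lies in $\mathcal D$, and for $k\ge1$ Lemma 1 gives the stated bounds. The bounds on $\|\cdot\|_p$ with $p>2$ are asserted, and used, only for $k\ge1$.

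In case (b), pair $H_T(Z)$ with an admissible word. The inner product is unchanged if we average out the other inputs, discard terms with a vertex outside group 1, keep the terms of total Hermite degree $k$, and symmetrize. What remains is a combination of the $H_{T_\Gamma}(Z)$ with $\Gamma\in\mathcal S_k$. So the inner product is zero. The matrix $H_T(Z)$ is also orthogonal to the $I_a$ and to flat matrices. Hence $H_T(Z)\in\mathcal D^\perp$.

For $k\ge1$, polarization writes $U_k$ as a fixed combination of the matrices $H_T(k^{-1/2}\sum_l\pm Z_l)$. Each is obtained from $H_T(Z_1)$ by a linear reflection of the inputs. Lemma 3(ii) completes this case.

*(2) From $j+1$ to $j$.* Let $J(\omega)$ be the derivative of $Y$, which exists almost everywhere. Choose a constant $L$ such that $\Lambda=J/L$ has operator norm at most $1/2$. Let $\omega'$ be an independent copy of $\omega$. Let $\Psi$ fix all other inputs and act on $(\omega',Z_{j+1})$ by
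$$\begin{pmatrix}-(1-\Lambda^*\Lambda)^{1/2}&\Lambda^*\\ \Lambda&(1-\Lambda\Lambda^*)^{1/2}\end{pmatrix}.$$
For each $\omega$, this operator is symmetric and orthogonal. So $\Psi$ is a measure-preserving involution.

We check that its components lie in $\mathcal D$. Expand the square roots in power series, which converge uniformly in operator norm. By the chain rule, each term is built from derivatives of steps and their adjoints. Every intermediate matrix is linear in $(\omega',Z_{j+1})$, so it has mean zero. Lemma 2(a) and (d) therefore apply at each stage.

Since $U_{j+1}$ is linear in $Z_{j+1}$,
$$V(\omega,\omega'):=\nabla^{j+1}\mathcal A_T(Y(\omega))[Z_1,\dots,Z_j,J(\omega)\omega']=L\,\mathbb E_{Z_{j+1}}[U_{j+1}\circ\Psi]. \tag{3}$$
By the Appell property, $\mathbb E_\omega U_j=0$. Write $U_j=\mathbb E_{\omega'}[U_j(\omega)-U_j(\omega')]$ and differentiate along a quarter circle. This gives
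$$U_j=\int_0^{\pi/2}\mathbb E_{\omega'}\,V(\omega\sin\theta+\omega'\cos\theta,\ \omega\cos\theta-\omega'\sin\theta)\,d\theta. \tag{4}$$
The substitution in (4) is also a measure-preserving involution.

Equations (3) and (4) use only the operations of Lemma 3. So membership in $\mathcal D$ or in $\mathcal D^\perp$ passes from $U_{j+1}$ to $U_j$. By Jensen's inequality, each norm in (a) grows by a factor of at most $\pi L/2$. ∎

**Corollary 6.** *Decomposition (2) holds with $N\in\mathcal D^\perp$.*

*Proof.* Put $T_k=\mathbb E\nabla^kP(Y)$. Then $P=\sum_{k\le D}\mathcal A_{T_k}$, because both sides have the same expected derivatives of every order. Lemma 4 gives $\|T_k\|=O(1)$.

Project $T_k$ onto the span of the $T_\Gamma$ with $\Gamma\in\mathcal S_k$, and apply Lemma 5(b) to the remainder. The tensors of non-isomorphic two-terminal multigraphs are orthogonal, and their norms have positive limits. So the coefficients of the projection can be chosen bounded. ∎

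## C Comparison of Networks and Polynomials

Squares give the product $AB+BA$. However, $ABCD+DCBA$ cannot be written in terms of this product (Cohn, 1954). A network gets around this by extracting a substitute for fresh noise from its input.

**Lemma 7.** *If $A_1,\dots,A_r\in\mathcal N$ are bounded, then $A_1\cdots A_r+A_r\cdots A_1\in\mathcal N$.*

*Proof.* For $S\subset[r]$, let $A_S$ be the product of the $A_l$ with $l\in S$, in increasing order. Fix $\delta>0$. By Lemma 2(c), each $A_S^\top$ is within $\delta$ of an element of $\mathcal D_0$. Let $\mathcal V$ be the span of the primes in these elements that have both terminals in group 1.

Put $\psi_t(y)=(|y|-t)_+$. Given $\Sigma^*$, the fluctuation of $\sqrt d\,\widehat\Sigma_{12}$ is asymptotically Gaussian, with variance bounded below. So $\lim\|\psi_t[\widehat\Sigma]\|>0$. Let $V\in\mathcal N$ be this matrix divided by its limiting norm.

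The density of nonzero entries of $V$ is $O(t^{-2})$. Unit vectors among the flat matrices, the admissible bridges and $\mathcal V$ have uniformly bounded limiting fourth entry moments. For bridges this holds because their entries are asymptotically Gaussian. By Hölder's inequality, the projections of $V$ onto these three spaces are $O(t^{-1/2})$. For large $t$, therefore, $V$ is within $\delta$ of a unit admissible prime orthogonal to $\mathcal V$.

Enlarging $\mathcal V$ and repeating, we find $V_1,\dots,V_n\in\mathcal N$ within $\delta$ of the matrices of orthonormal primes $\mathsf Q_1,\dots,\mathsf Q_n$, all orthogonal to the original $\mathcal V$. By Lemma 1(a), the powers of $M_{\mathsf Q_l}$ obey the Chebyshev recursion, so its limiting spectral law is the semicircle on $[-2,2]$. We may thus clip the spectrum of $V_l$ to that interval.

For each word $\mathsf W$ in the approximations above, Lemma 1(a) gives, up to negligible errors,
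$$M_{\mathsf Q_l}M_{\mathsf W}M_{\mathsf Q_l}=M_{\mathsf Q_l\mathsf W\mathsf Q_l},\qquad M_{\mathsf Q_l}^2=I+M_{\mathsf Q_l\mathsf Q_l}.$$
The words on the right are orthogonal for distinct $l$. With $t_S=\lim\tau(A_S)$, it follows that
$$\limsup_d\Big\|\frac1n\sum_lV_lA_S^\top V_l-t_SI\Big\|\le C(\delta+n^{-1/2}),$$
where $C$ depends only on the bounds on the $A_l$.

Now $L_{A_1}\cdots L_{A_r}(V_l)=\sum_SA_SV_lA_{S^c}^\top$. So the matrix
$$\frac1n\sum_lL_{V_l}L_{A_1}\cdots L_{A_r}(V_l)\in\mathcal N$$
approximates $\sum_St_{S^c}(A_S+A_S^\top)$ arbitrarily well. The term $S=[r]$ is the required product. The others lie in $\mathcal N$ by induction on $r$. ∎

**Lemma 8.** *$\mathcal A_\Gamma(Y)\in\mathcal N$ for every $\Gamma\in\mathcal S_k$.*

*Proof.* We use induction on $k$. The cases $k=0,1$ are single entrywise steps, up to negligible errors.

For $k\ge2$, $\Gamma$ is a parallel or symmetrized series composition of smaller elements $\Gamma_l$, each with at least one edge. Let $R$ be the corresponding product of the $\mathcal A_{\Gamma_l}$, with its diagonal deleted. This is the product of scaled entries in the first case and the symmetrized matrix product in the second. Lemma 5(a) and Hölder's inequality allow us to truncate the factors. The induction hypothesis and Lemma 7 then give $R(Y)\in\mathcal N$.

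The polynomial $R$ has the same leading part as the corresponding product of the $H_{T_{\Gamma_l}}(Z)$. By Lemma 1, that product equals $H_{T_\Gamma}(Z)$, plus terms of lower degree, plus a negligible error. Projecting onto the $k$-th chaos gives $\|\nabla^kR-T_\Gamma\|\to0$.

Apply Corollary 6 to $R$, along a subsequence on which the coefficients converge. This gives constants $c_{\Gamma'}$ such that
$$X=R(Y)-\mathcal A_\Gamma(Y)-\sum_{j<k}\sum_{\Gamma'\in\mathcal S_j}c_{\Gamma'}\mathcal A_{\Gamma'}(Y)$$
is asymptotically orthogonal to $\mathcal D$ along the subsequence. But $X\in\mathcal D$ by Lemma 5(a), so $\|X\|\to0$ along the subsequence. By Lemma 2(a), $\|X\|$ converges, so $X$ is negligible. The induction hypothesis finishes the proof. ∎

**Lemma 9.** *For every network $\Phi$ and $\varepsilon>0$, there are polynomials $P$ of degree bounded independently of $d$ with $\limsup\|\Phi(Y)-P(Y)\|\le\varepsilon$.*

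*Proof.* *(1) Preparation.* We may smooth the activations. Write the computation as $X^0=Y$ and $X^l=\Phi_l(X^{l-1})$, where $\Phi_l$ appends one matrix to a tuple. After every step, add $\sigma$ times a fresh GOE matrix to every member of the tuple. This changes the output by $O(\sigma)$.

Each matrix $A$ in the computation is a Lipschitz function of Gaussian inputs, and its law is invariant under permutations. Hence its scaled entries are uniformly sub-Gaussian, and $\mathbb EA$ is a combination of $I$ and a flat matrix with bounded coefficients. Gaussian concentration and a net of the sphere give $\|A-\mathbb EA\|_{\rm op}\le C$, except with probability $e^{-d}$. Subtracting the flat part before a spectral step has a negligible effect, as in Lemma 2(b). So we may assume that the arguments of spectral steps have spectrum in a fixed interval, except with exponentially small probability.

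*(2) One step.* Suppose $P$ has degree at most $D$ and $\|P(X^l)\|=O(1)$. We claim that $\mathbb E[P(X^l)\mid X^{l-1}]$ is a limit of bounded-degree polynomials in $X^{l-1}$.

Put $B=\Phi_l(X^{l-1})$, and write $\mathcal A^B_T$ for Appell polynomials defined by the law of $B$. The conditional expectation is a polynomial in $B$, equal to $\sum_{k\le D}\mathcal A^B_{T_k}(B)$ with $T_k=\mathbb E\nabla^kP(X^l)$. Here we also keep diagonal output entries. Integration by parts in the added noise gives $\|T_k\|=O(1)$.

Fix $\delta>0$. Let $B'$ be the result of replacing the activation in $\Phi_l$ by a polynomial whose derivative is within $\delta$ of the original, in the following sense.

- For a spectral step, approximate uniformly on the spectral interval. Outside it, modify the polynomial so that the difference is $\delta$-Lipschitz everywhere. Undoing this modification later costs an exponentially small error.
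- For an entrywise step, approximate the gradient in $L^{2^{D+1}}$ of the scaled entries. To do so, first use a trigonometric polynomial with controlled gradient, and then truncate its Taylor series. The sub-Gaussian tails make this uniform in $d$.

A linear step needs no replacement.

Let $V=(B,(B'-B)/\delta)$, with coordinates $V_e$. The Gaussian $L^p$ Poincaré inequality, the chain rule, and the inequalities of Minkowski and Hölder give
$$\|g(V)-\mathbb Eg(V)\|_{L^p}\le C\Big(\sum_e\|\partial_eg(V)\|_{L^{2p}}^2\Big)^{1/2},\qquad 2\le p\le2^D,$$
for every scalar polynomial $g$. The constant does not depend on $d$ or $\delta$. Partial derivatives of Appell polynomials are Appell polynomials, so iteration yields
$$\|\mathcal A^V_T(V)\|\le C'\|T\|. \tag{5}$$

Both $B=(1,0)V$ and $B'=(1,\delta)V$ are linear images of $V$. By uniqueness, $\mathcal A^B_{T_k}(B)$ and $\mathcal A^{B'}_{T_k}(B')$ are Appell polynomials of $V$. Their tensors are $T_k\circ(1,0)^{\otimes k}$ and $T_k\circ(1,\delta)^{\otimes k}$, which differ by $O(\delta)$. By (5), the polynomial $\sum_k\mathcal A^{B'}_{T_k}(B')$ approximates the conditional expectation within $O(\delta)$. This proves the claim.

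*(3) All steps.* The output is a linear function of the last tuple. Apply the claim backwards, using that the tuples form a Markov chain and that conditional expectations are contractions. This approximates the conditional mean of the noisy output given $Y$ by a bounded-degree polynomial in $Y$. That conditional mean is within $O(\sigma)$ of $\Phi(Y)$. ∎

## D Proofs of the Theorems

**Proof of Theorem 2.** Corollary 6 gives (2), since $F\in\mathcal D$ and $\mathcal N\subset\mathcal D$. Lemma 8 shows that $\mathcal N$ contains the stated span.

Conversely, the diagonal of a network output is asymptotically a multiple of $I$, by Lemma 2(a). Let $X$ be its off-diagonal part. Lemma 9 approximates $X$ by a polynomial $P$, which we may take symmetric with zero diagonal. Write $P=A+N$ as in (2). Since $X-A$ is a combination of finitely many elements of $\mathcal D$ with bounded coefficients,
$$\|X-P\|^2=\|X-A\|^2+\|N\|^2+o(1). \tag{6}$$
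So $A$ approximates $X$ at least as well as $P$ does. Replace its coefficients by subsequential limits. By Lemma 2(a), the resulting bound holds along the full sequence. ∎

**Proof of Theorem 1.** Part (a) is Lemma 2(a).

For (b), let $e_D$ be the limiting squared distance from $F$ to the finite-dimensional span of $I$ and the $\mathcal A_\Gamma(\widehat\Sigma)$ with $\Gamma\in\mathcal S_k$, $k\le D$. These matrices are polynomials of degree at most $D$, so $\limsup\mathrm{MMSE}_D\le e_D$.

An optimal polynomial is an orthogonal projection of $F$. It is therefore symmetric, with norm $O(1)$. Apply (6) to its off-diagonal part, with $X$ the off-diagonal part of $F$. Since the diagonal of $F$ is asymptotically constant, this gives $\liminf\mathrm{MMSE}_D\ge e_D$.

By Theorem 2, $e_D$ decreases to the limiting squared distance from $F$ to $\mathcal N$. That distance is $\inf_\Phi\mathcal R(\Phi)$.

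For (c), choose $K$ with $\inf_{\mathcal C_K}\mathcal R\le e_*+\varepsilon$. By Arzelà–Ascoli, $\mathcal C_K$ is compact under convergence of the coefficients and locally uniform convergence of the activations. Every $\Phi\in\mathcal C_K$ has, for each $\delta>0$, a neighborhood $\mathcal U$ with
$$\limsup_d\ \mathbb E\sup_{\Phi'\in\mathcal U}d^{-1}\|\Phi'(\widehat\Sigma)-\Phi(\widehat\Sigma)\|_F^2\le\delta .$$
This follows by induction over the steps. A change of arguments is controlled by the Lipschitz bound. A change of activation is evaluated at the matrices of the fixed network $\Phi$, whose spectra are tight and whose scaled entries are uniformly square integrable.

A finite cover and part (a) now give
$$\eta_d:=\mathbb E\sup_{\Phi\in\mathcal C_K}\Big|d^{-1}\|\Phi(\widehat\Sigma)-F\|_F^2-\mathcal R(\Phi)\Big|\longrightarrow0 .$$
The test risk of $\widehat\Phi$ is at most $\inf_{\mathcal C_K}\mathcal R+2\eta_{d_0}+\eta_d$, which proves (c). ∎
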